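# How Generic Can Ball Correlation Screening Be? Sharp Bounds for Gaussian Groups under Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball correlation screening (BCor-SIS) accepts grouped predictors and multivariate responses measured in any norm. We determine the cost of this generality when an active predictor and the response are standard Gaussian vectors in $\mathbb R^q$, with cross-covariance $\rho I_q$ and a common norm. We find the smallest Ball correlation over all norms, up to absolute constants, for every $q$ and every $\rho\in(0,1)$. We then consider screening among $p$ predictors, where the inactive ones may have arbitrary laws and norms. For fixed $\rho\in[3/4,1)$, the worst-case sample size of BCor-SIS has order $q^2/\log^4q$. The best procedure that sees only the distances within each variable, and does not know the norms, needs order $(q/\log^2q)^{2/3}$. Both orders are exact up to a factor $\log p$. Thus, for bounded $p$, BCor-SIS needs the cube of the optimal sample size.

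**Keywords:** Ball Correlation; Group Predictor; Minimax Lower Bound; Noise Stability; Variable Screening.

## 1. INTRODUCTION

In imaging and genetic studies, a single feature is often a curve, a surface or a group of markers. Such features can be screened marginally, in the manner of Fan and Lv (2008), once a distance has been chosen for each of them. Li et al. (2012) did so with distance correlation. Pan et al. (2019) proposed BCor-SIS, which uses the Ball correlation of Pan et al. (2020) and does not need the norm to be of negative type.

Two results of Pan et al. (2019) motivate our work. Their Lemma 2(i) says that Ball correlation is nondecreasing in the absolute correlation of two scalar normal variables. Their Theorem 1 gives screening consistency for group predictors under a condition (C1), which requires each active squared Ball correlation to be at least a multiple of $n^{-\kappa}$ for some $\kappa<1/2$. Neither result says how large Ball correlation is for Gaussian *groups*. So even in the simplest linear model, they leave open which group sizes a generic procedure can handle.

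Later work extends Ball covariance to metric spaces (Wang et al., 2024; Chen and Dubey, 2024) and modifies it for heavy tails (Rezapour and Maroufy, 2026). Zhou and Müller (2025) obtain separation rates, with the signal measured by the dependence functional itself. The effect of dimension on distance and kernel tests has been studied for particular metrics (Ramdas et al., 2015; Chakraborty and Zhang, 2021; Han and Shen, 2021). We know of no earlier result that gives the Gaussian signal or the sample size in the worst case over all norms.

Table 1 summarizes our sample size bounds. There are three contributions. i) We find the least favorable value of Ball correlation in the Gaussian model, uniformly in the dimension and the correlation. ii) We show that its reciprocal governs the sample size of BCor-SIS. iii) We prove a lower bound for every distance-based procedure, and we attain it up to a factor $\log p$ when $\rho\ge3/4$.

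Table 1: Worst-case sample sizes over the models of Definition 2, for $p,q\ge 2$ and fixed $\rho\in[3/4,1)$. Constants depending on $\rho$ are omitted.

| Method | Necessary | Sufficient |
|---|---|---|
| BCor-SIS | $(q/\log^2q)^{2}$ | $(q/\log^2q)^{2}\log p$ |
| Best distance-based procedure | $(q/\log^2q)^{2/3}$ | $(q/\log^2q)^{2/3}\log p$ |

The closest mathematical work concerns convex sets in Gaussian space. De and Servedio (2019) used dilations to show that a symmetric convex set has Hermite weight at least of order $1/q$ in degrees zero and two. They also noted that a cube has only order $\log^2q/q$. We use their dilation idea, together with a dichotomy in the spirit of Kahn et al. (1988) and De et al. (2021). Our least favorable norm is a variant of the random polytope of Nazarov (2003), built from the Poisson representation of de Haan (1984). Highly noise-sensitive convex sets also appear in De et al. (2023).

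Section 2 sets up the model and states the results on BCor-SIS. Section 3 treats general distance-based procedures. Section 4 discusses limitations, and the Appendix contains all proofs.

## 2. METHODOLOGIES

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm in which a variable is measured. The letters $c$ and $C$ denote positive absolute constants that may change between appearances.

### 2.1 A Review of Ball Correlation

Let $Z_i=(X_i,Y_i)$ be independent copies of $(X,Y)$. Put $\delta^X_{ij,k}=1\{\|X_k-X_i\|\le\|X_j-X_i\|\}$, and define $\delta^Y_{ij,k}$ likewise. Let $\Delta_{ij}$ be the covariance of these two indicators given $(Z_i,Z_j)$, for $k\ne i,j$. Let $\widehat\Delta_{ij}$ be their empirical covariance over $k=1,\dots,n$, with divisor $n$. The definitions of Pan et al. (2019) can be written as

$$\mathrm{BCov}^2(X,Y)=E\Delta_{12}^2,\qquad \mathrm{BCov}_n^2(X,Y)=n^{-2}\sum_{i,j}\widehat\Delta_{ij}^2 .$$

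The squared Ball correlation is $\mathrm{BCor}^2(X,Y)=\mathrm{BCov}^2(X,Y)/\{\mathrm{BCov}(X,X)\mathrm{BCov}(Y,Y)\}$, or zero if the denominator vanishes. The empirical version is analogous. For predictors $X^{(1)},\dots,X^{(p)}$, BCor-SIS computes $\widehat u_r=\mathrm{BCor}_n^2(X^{(r)},Y)$. It keeps the predictors above a threshold, or those with the $d$ largest values.

### 2.2 Gaussian Screening Models

**Definition 1.** *Let $0<\rho<1$. We call $(X,Y)$ a $\rho$-pair in $(\mathbb R^q,\|\cdot\|)$ if $Y=\rho X+\sqrt{1-\rho^2}\,\varepsilon$, where $X$ and $\varepsilon$ are independent $N(0,I_q)$ vectors, and both $X$ and $Y$ are measured in $\|\cdot\|$.*

Any other common nonsingular covariance can be absorbed into the norm. Every finite-dimensional normed space embeds isometrically in $C[0,1]$, so a $\rho$-pair can also be viewed as two Gaussian curves of rank $q$ under the supremum norm.

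**Definition 2.** *A model in $\mathcal G(q,\rho,p)$ consists of a response $Y\sim N(0,I_q)$, measured in any norm, and $p$ predictors. Each active predictor forms a $\rho$-pair with $Y$. Each inactive predictor is independent of $Y$ and has any law in any finite-dimensional normed space. The set of active indices is $\mathcal A$.*

Our rates are expressed through

$$D=(1-\rho)^2q,\qquad L=\log(e+D),\qquad s=\frac{L^2}{1+D},\qquad m=\rho^2\Big(\rho^2+\frac1q\Big)s^2 .$$

We have $s\le1$. For fixed $\rho$ and $q\ge2$, $s$ has order $\log^2q/q$.

### 2.3 Theoretical Properties

**Theorem 1.** (*Least favorable Ball correlation*) *For all $q\ge1$ and $\rho\in(0,1)$,*

$$cm\le\inf_{\|\cdot\|}\mathrm{BCor}^2(X,Y)\le Cm,$$

*where $(X,Y)$ is a $\rho$-pair and the infimum is over all norms on $\mathbb R^q$.*

**Remark 1.** For $\rho\ge1/2$, the infimum stays away from zero exactly when $1-\rho=O(q^{-1/2})$. In particular, Ball correlation can tend to zero while $\rho$ tends to one. For fixed $\rho$, condition (C1) holds uniformly over norms exactly when $q/\log^2q=O(n^{\kappa/2})$.

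**Theorem 2.** (*Sample size of BCor-SIS*)

*(i) Let $0<\epsilon<1$ and $n\ge Cm^{-1}\log(2p/\epsilon)$. There is an absolute constant $c_1>0$ such that, in every model of $\mathcal G(q,\rho,p)$, we have $\{r:\widehat u_r\ge c_1m\}=\mathcal A$ with probability at least $1-\epsilon$.*

*(ii) Suppose that $D\to\infty$, $n\to\infty$ and $nm\to0$, with $p\ge2$ arbitrary. There are models with $\mathcal A=\{1\}$ and identically distributed inactive predictors such that $\mathbb P(\widehat u_1<\widehat u_2)\to1$. In these models, BCor-SIS with any $d\le p/2$ retains the active predictor with probability tending to zero.*

**Remark 2.** The inactive predictors in (ii) are zero-inflated Gaussian vectors of a fixed dimension, with the Euclidean norm. Their ties raise the null value of $\widehat u_r$ by order $1/n$, which exceeds the signal.

## 3. EXTENSIONS

### 3.1 A Lower Bound for All Distance-based Procedures

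We call a procedure *distance-based* if its only data are the $p+1$ matrices of pairwise distances, one for each variable. It may be randomized and may know $q$ and $\rho$, but it is not told the norms. BCor-SIS and distance correlation screening are both of this kind.

**Theorem 3.** (*Lower bound*) *Suppose that $D\to\infty$ and $ns^{2/3}\to0$. For every distance-based procedure that retains at most $d$ predictors, some model in $\mathcal G(q,\rho,p)$ has one active predictor, which is retained with probability at most $d/p+o(1)$. The $o(1)$ term does not depend on $p$, $d$ or the procedure.*

### 3.2 A Procedure That Attains the Bound

Under the least favorable norm, each distance is almost pure noise. However, all distances to one observation share a small common shift. Ball covariance squares a covariance for each center separately, whereas averaging over centers first amplifies the shift. Step 3 below does this averaging. Step 2 combines a statistic in the style of Mantel (1967) with one resembling Ball covariance. It handles the norms for which Step 3 could fluctuate too much.

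**Algorithm 1** (for one predictor $X$, using $9b$ observations)

*Step 1:* From $b$ disjoint pairs of responses, let $r_1<r_2$ be the distances of ranks $\lceil b/3\rceil$ and $\lceil 2b/3\rceil$. Set

$$\varphi(t)=\min\{1,(r_2-t)_+/(r_2-r_1)\},\qquad K^X_{ik}=\varphi(\|X_i-X_k\|),\qquad K^Y_{ik}=\varphi(\|Y_i-Y_k\|).$$

*Step 2:* Arrange $4b$ new observations into $b$ row pairs $(i,i')$ and $b$ column pairs $(k,k')$. For each variable let $A_{ik}=K_{ik}-K_{i'k}-K_{ik'}+K_{i'k'}$, and put $H_{ik}=A^X_{ik}A^Y_{ik}/4$. Compute

$$T_1=b^{-2}\Big(\sum_{i,k}H_{ik}\Big)^2,\qquad T_2=b^{-2}\sum_i\Big(\sum_kH_{ik}\Big)^2 .$$

*Step 3:* Split the remaining observations into blocks $\mathcal I,\mathcal J,\mathcal K$ of size $b$. For $k\in\mathcal K$ let $U_k=b^{-1}\sum_{i\in\mathcal I}K^X_{ik}$ and $V_k=b^{-1}\sum_{j\in\mathcal J}K^Y_{jk}$. Let $T_3$ be $b-1$ times the squared sample correlation of the pairs $(U_k,V_k)$, or zero if this is undefined.

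*Step 4:* Flag $X$ if $T_1+T_2+T_3\ge12$.

To screen, split the sample into $\lceil8\log(2p/\epsilon)\rceil$ batches of size $9b$, with $b$ as large as possible. Keep the predictors flagged in more than half of the batches. The procedure uses neither $q$ nor $\rho$.

**Theorem 4.** (*Strong screening consistency*) *Let $\rho\in[3/4,1)$, $0<\epsilon<1$ and $n\ge Cs^{-2/3}\log(2p/\epsilon)$. In every model of $\mathcal G(q,\rho,p)$, this procedure returns $\mathcal A$ with probability at least $1-\epsilon$.*

Consider the task of keeping at most $\lfloor p/2\rfloor$ predictors and retaining the active one with probability at least $3/4$, in every model with $|\mathcal A|=1$. Let $n_B$ be the least sample size at which BCor-SIS with $d=\lfloor p/2\rfloor$ does this. Let $n_*$ be the least sample size at which some distance-based procedure does it.

**Corollary 1.** *For all $q\ge1$, $p\ge2$ and $\rho\in[3/4,1)$,*

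$$cs^{-2}\le n_B\le Cs^{-2}\log p,\qquad cs^{-2/3}\le n_*\le Cs^{-2/3}\log p .$$

## 4. DISCUSSION

For bounded $p$ and fixed $\rho\in[3/4,1)$, BCor-SIS handles every norm for groups of size up to order $n^{1/2}\log^2n$. Better use of the same distances extends this to $n^{3/2}\log^2n$, and no further. The obstruction comes from reducing the data to distances in an unknown norm. It does not apply to methods that use the coordinates.

Several questions remain. We have not determined the exact dependence on $p$, or the optimal rate for $\rho<3/4$. Theorem 2(ii) uses inactive predictors whose law differs from that of the active one, so it does not give the rate for a version of BCor-SIS calibrated separately for each predictor. Theorem 3 still applies to such a version. Finally, Algorithm 1 is designed to show that Theorem 3 is sharp. It uses one scale for the predictor and the response, and we have not studied it numerically.

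## APPENDIX

### A.1 Preliminaries

For a square-integrable function $f$ of a standard Gaussian vector $G$, let $f_k$ be its Hermite component of degree $k$. Let $M_tf(x)=Ef(tx+\sqrt{1-t^2}G)=\sum_kt^kf_k(x)$. Subscripted norms are $L^r$ norms. We use the following facts.

- **(F1)** If $G,G'$ are jointly Gaussian and standard, with cross-covariance $tI$, then $Ef(G)g(G')=\sum_kt^k\langle f_k,g_k\rangle$. If the coordinate pairs have separate correlations in $[0,1]$, then $Ef(G)f(G')$ is nondecreasing in each of them.
- **(F2)** For Lipschitz $f$ on $\mathbb R^q$, $E|\nabla f|^2=\sum_kk\|f_k\|_2^2\ge\operatorname{Var}f$. Integrating by parts against $|G|^2-q$ gives $\|f_2\|_2^2\ge(E\langle G,\nabla f(G)\rangle)^2/(2q)$.
- **(F3)** $\|M_tf\|_{1+1/t^2}\le\|f\|_2$ for $0<t\le1$ (Nelson, 1973).
- **(F4)** Convolution preserves log-concavity (Prékopa, 1973). Closed symmetric convex sets are nonnegatively correlated under every centered Gaussian law (Royen, 2014).
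- **(F5)** For the standard Gaussian law $\gamma$ and any law $\nu$, the squared quadratic Wasserstein distance between them is at most $2\,\mathrm{KL}(\nu\,\|\,\gamma)$ (Talagrand, 1996).

Put $N(x)=\sqrt2\|x\|$, so that $N(G)$ is distributed as $\|X_1-X_2\|$. Call $r_1<r_2$ *admissible* if each of $[0,r_1]$, $(r_1,r_2]$ and $(r_2,\infty)$ contains $N(G)$ with probability at least $1/4$. With $\varphi$ as in Algorithm 1, set

$$f=\varphi\circ N,\qquad \lambda=\frac{r_1}{r_2-r_1},\qquad S(t)=\sum_{k\ge1}t^k\|f_k\|_2^2 .$$

Since $f$ is even, $S(t/2)\le S(t)/4$. The gradient bound in the next lemma is an integrated relative of a perimeter estimate of Nazarov (2003).

**Lemma 1.** *For admissible $r_1,r_2$, we have $\|N\|_2\le10r_1$, $\lambda\ge1/35$, and*

$$-E\langle G,\nabla f(G)\rangle\ge\lambda/4,\qquad E|\nabla f|^2\le9\lambda,\qquad S(t)\ge t^{72\lambda}/8\quad(0<t\le1).$$

*Proof.* Let $\ell$ be the Euclidean Lipschitz constant of $N$. Then $N(x)\ge\ell|\langle x,v\rangle|$ for some unit vector $v$, so $1/4\le\mathbb P(N\le r_1)\le r_1/\ell$. By (F2), $(EN-r_1)_+^2/4\le\operatorname{Var}N\le16r_1^2$. Hence $EN\le9r_1$ and $\|N\|_2\le10r_1$. Markov's inequality gives $r_2\le36r_1$.

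The first displayed bound follows from $\langle x,\nabla N(x)\rangle=N(x)$. For the second,

$$(r_2-r_1)E|\nabla f|^2=E\langle\nabla(1-f),\nabla N\rangle\le E\{(1-f)N\}\le9r_1 .$$

To justify the middle inequality, replace $\nabla N$ by the gradient of a mollification of $N$ and integrate by parts. The Laplacian term can be dropped by convexity, and we then pass to the limit.

Finally, $f$ takes each of the values 0 and 1 with probability at least $1/4$, so $S(1)\ge1/8$. Jensen's inequality gives $S(t)\ge S(1)\,t^{E|\nabla f|^2/S(1)}$. ∎

We next construct the least favorable norm. Let $\alpha=384L/(1-\rho)$, and let $\mu_\alpha$ be the $\alpha$th absolute moment of $N(0,1)$. Let $(\Gamma_l,g_l)$ be a Poisson process on $(0,\infty)\times\mathbb R^q$ with intensity $dt\otimes N(0,I_q)$. Define

$$\|x\|=\sup_l\,|\langle g_l,x\rangle|\,(\mu_\alpha\Gamma_l)^{-1/\alpha}.\tag{1}$$

This is almost surely a norm. Indeed, with the $\Gamma_l$ in increasing order, $\Gamma_l/l\to1$, $|g_l|=O(\sqrt{\log l})$, and the $g_l$ span $\mathbb R^q$. Note that $\alpha^2/q\le Cs$ when $D\ge1$.

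Take $n$ copies of a Gaussian pair. In the *surrogate model*, each difference $x=X_i-X_j$ or $Y_i-Y_j$, $i<j$, is assigned the length $|x|\mathcal E^{-1/\alpha}$. Here $\mathcal E$ is a standard exponential variable, drawn independently for each difference.

**Lemma 2.** *Sample $n$ copies of a $t$-pair, with $t\le\max(\rho,1/2)$, independently of the norm (1). The joint law of the two distance matrices, averaged over the norm, is within $Cn^4(e+D)^{-6}$ of the surrogate law in total variation.*

*Proof.* Condition on the differences $x_1,x_2,\dots$, and put $w_a(g)=|\langle g,x_a\rangle|^\alpha/(\mu_\alpha|x_a|^\alpha)$. Then $Ew_a=1$ and $(|x_a|/\|x_a\|)^\alpha=\min_l\Gamma_l/w_a(g_l)$.

Assign each Poisson point to the first index $a$ that maximizes $w_a(g_l)$. The minimum above equals $\min(\mathcal E_a',\mathcal E_a'')$, where $\mathcal E_a'$ uses the points assigned to $a$ and $\mathcal E''_a$ uses the rest. These are independent exponential variables with rates $1-\eta_a$ and $\eta_a$, where $\eta_a\le\sum_{a'\ne a}E\min(w_a,w_{a'})$.

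The $\mathcal E'_a$ are mutually independent, and $\mathbb P(\mathcal E''_a<\mathcal E'_a)=\eta_a$. Replacing each $\mathcal E_a''$ by a fresh independent copy produces the surrogate model. The total variation distance is therefore at most $2\sum_a\eta_a$.

Let $\vartheta$ be the angle between $x_a$ and $x_{a'}$. Since $\min(|u|,|v|)\le\max(|u+v|,|u-v|)/2$,

$$E\min(w_a,w_{a'})\le2\{(1+|\cos\vartheta|)/2\}^{\alpha/2}.$$

Two distinct differences, divided by $\sqrt2$, are standard Gaussian vectors with a correlation $t'$ satisfying $1-|t'|\ge(1-\rho)/2$. The component of one orthogonal to the other has squared length $(1-t'^2)\chi^2_{q-1}$. Outside an event of probability $Ce^{-cq}$, we thus have $\sin^2\vartheta\ge(1-t'^2)/4$, and hence $1-|\cos\vartheta|\ge(1-\rho)/16$. The last display is then at most $2e^{-\alpha(1-\rho)/64}=2(e+D)^{-6}$. Sum over the pairs of differences and use $q\ge D$. ∎

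### A.2 Proof of Theorem 1

Write $\delta_k=\delta^X_{12,k}$ and $\xi=(\delta_3-\delta_4)(\delta_5-\delta_6)/2$. By (F1), the squared Ball covariance of a $t$-pair is

$$B(t)=E\,\xi(X_1,\dots,X_6)\,\xi(Y_1,\dots,Y_6)=\sum_{k\ge2}t^k\|\xi_k\|_2^2.\tag{2}$$

Degrees zero and one are absent because $\xi$ is centered and even. Spheres have Gaussian measure zero, so $B(1)=\int_0^1u^2(1-u)^2du=1/30$. Thus $\mathrm{BCor}^2=30B(\rho)$.

**Lower bound.** Fix any norm and admissible $r_1,r_2$. Let $\sigma=2\delta_3-1$ and $\tau(t)=\sum_kt^k\|\sigma_k\|_2^2$. We prove

$$B(\rho)\ge c\max\{\tau(\rho)^2,\ \rho^2\tau(1/3)^2/q\},\tag{3}$$

$$\tau(t)\ge c\max\{t^{C\lambda},\ t^2\lambda^2/q\}.\tag{4}$$

*Proof of (3).* Exchanging $X_2$ and $X_3$ changes the sign of $\sigma$. So in each degree, at least half of the Hermite weight of $\sigma$ lies on monomials that involve $X_3$. Applying (F1) to $\delta_3-E(\delta_3\mid X_1,X_2)$ gives $B(\rho)^{1/2}\ge E\Delta_{12}\ge\tau(\rho)/8$.

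Next let $\beta=E(\delta_3X_3\mid X_1,X_2)$. Then $E(\xi X_3X_5^T)=E(\beta\beta^T)/2$, so $\|\xi_2\|_2^2\ge(E|\beta|^2)^2/(4q)$. The function $\sigma$ depends only on the independent standard Gaussian vectors

$$G_1=(X_1-X_2)/\sqrt2,\qquad G_2=(X_1+X_2-2X_3)/\sqrt6 .$$

Averaging over $X_3$ multiplies a Hermite monomial of degree $j$ in $G_2$ by $3^{-j/2}$ and replaces $G_2$ by $(X_1+X_2)/\sqrt2$. Integration by parts in $X_3$ therefore gives

$$E|\beta|^2=\frac14\sum_kE\big|E(\nabla_{X_3}\sigma_k\mid X_1,X_2)\big|^2\ge\frac14\sum_k3^{-k}E|\nabla_{X_3}\sigma_k|^2\ge\frac{\tau(1/3)}8 .$$

Together with (2), this proves (3).

*Proof of (4).* Put $U=X_3-X_1$, $V=X_2-X_1$ and $g=f(U/\sqrt2)-f(V/\sqrt2)$. Since $|g|\le1$,

$$E\sigma g=E|g|\ge Eg^2=2S(1)-2S(1/2)\ge3/16 .$$

By Lemma 1, the part of $g$ of degree above $k=\lceil4096\lambda\rceil$ has norm at most $2(9\lambda/k)^{1/2}\le3/32$. So the part of $\sigma$ of degree at most $k$ has norm at least $3/32$. This gives the first bound.

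For the second, let $h(u)=\mathbb P(\|U\|\le e^u\|V\|)$. Divide $(\log r_1,\log r_2]$ into $J$ intervals of equal length $u$, and note that $u\le1/(\lambda J)$. Given $X_1$, the vectors $U$ and $V$ are independent and identically distributed. By the Cauchy–Schwarz and Jensen inequalities, $\log\|U\|$ and $\log\|V\|$ fall in the same interval with probability at least $1/(16J)$. By symmetry, $h(u)-h(0)\ge\lambda u/32$. Letting $J\to\infty$ gives $h'(0)\ge\lambda/32$.

Differentiating the Gaussian density of $(U,e^uV)$ shows that $h'(0)=E(\delta_3\Lambda)$. The score $\Lambda$ is a sum of $q$ independent copies of a fixed centered quadratic form. Hence $\|\sigma_2\|_2^2\ge c\lambda^2/q$, which proves (4).

*Conclusion.* Let $c_0$ be a small absolute constant, and suppose first that $\rho\ge1/3$. If $(1-\rho)\lambda\le c_0L$, the first bound in (4) gives $\tau(\rho)\ge c(e+D)^{-1/2}$. Otherwise the second gives $\tau(\rho)\ge cL^2/D$. In both cases $\tau(\rho)\ge cs$, and (3) gives $B(\rho)\ge cm$.

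Now let $\rho<1/3$, so that $s\asymp\log^2(e+q)/q$. The previous case gives $\tau(1/3)\ge cs$, and so $B(\rho)\ge c\rho^2s^2/q$. If $\lambda>c_0L$, then $B(\rho)\ge c\tau(\rho)^2\ge c\rho^4s^2$. Otherwise $\tau(1/3)\ge cq^{-1/4}$, and $B(\rho)\ge c\rho^2q^{-3/2}\ge c\rho^4s^2$. Thus $B(\rho)\ge cm$ again.

**Upper bound.** If $D<4$, then $m\ge c\rho^2$, and (2) gives $B(\rho)\le\rho^2/30$ for every norm. For $D\ge4$ we show that the random norm (1) satisfies

$$E\,B(\rho)\le Cm.\tag{5}$$

Take $t\le\max(\rho,1/2)$ and work in the surrogate model. Condition on $Z_1,Z_2$ and the lengths $R,R'$ assigned to $X_2-X_1$ and $Y_2-Y_1$. The conditional covariance of the two ball indicators is $\widetilde\Delta=\operatorname{Cov}\{F(X),F'(Y)\}$, where

$$F(x)=\exp\{-(|x-X_1|/R)^\alpha\},\qquad F'(y)=\exp\{-(|y-Y_1|/R')^\alpha\}.$$

We have $|\nabla F(x)|\le\alpha/|x-X_1|$. Also $E|X-x|^{-2}\le1/(q-2)$ for every $x$, since a noncentral chi-square variable dominates a central one. By (F2), both variances are at most $\alpha^2/(q-2)\le Cs$.

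By rotational symmetry, the linear parts of $F$ and $F'$ point along $X_1$ and $Y_1$. If $\vartheta$ is the angle between these vectors, (F1) gives $|\widetilde\Delta|\le Cs(t|\cos\vartheta|+t^2)$. Moreover $E\cos^2\vartheta\le C(t^2+1/q)$, because $E\langle X_1/|X_1|,Y_1\rangle^2\le t^2q+1$ and $\mathbb P(|Y_1|^2<q/2)\le8/q$.

The surrogate value of the expectation in (2) is $E\widetilde\Delta^2$. Lemma 2 with $n=6$ now yields

$$E\,B(t)\le Cs^2t^2(t^2+1/q)+C(e+D)^{-6}.$$

Take $t=\max(\rho,q^{-1/2})$. Either $\rho\ge1/2$ or $q\le4D$, so the first term absorbs the second. By (2), $B(\rho)\le(\rho/t)^2B(t)$, and (5) follows. ∎

### A.3 Proof of Theorem 2

A bar denotes an average over all $(i,j)$. For the response and for each active predictor, the empirical squared Ball variance equals $(1-n^{-4})/30$ almost surely.

**(i)** Consider an active predictor, with $B=B(\rho)\ge cm$, and put $e_{ij}=\widehat\Delta_{ij}-\Delta_{ij}$. Given $(Z_i,Z_j)$, this variable has mean $O(1/n)$ and bounded differences $O(1/n)$. Hence $E\exp(cne_{ij}^2)\le2$, and Jensen's inequality gives $E\exp(cn\overline{e^2})\le2$.

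Also, $\overline{\Delta^2}$ is $(n-1)/n$ times a U-statistic with kernel in $[0,1]$ and mean $B$. Such a statistic is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963), so it obeys their Chernoff bound. Outside probability $Ce^{-cnB}$, we therefore have $\overline{\Delta^2}\ge B/4$ and $\overline{e^2}\le B/16$. The triangle inequality gives $\mathrm{BCov}_n^2\ge B/16$, so $\widehat u_r\ge c_1m$.

For an inactive predictor, condition on its sample. Let $\widehat F_{ij}$ be the mean of $\delta^X_{ij,k}$ over $k$, and put $v_{ij}=\widehat F_{ij}(1-\widehat F_{ij})$. Let $G_{ij}$ be the population probability of the corresponding response ball. Then

$$\widehat\Delta_{ij}=n^{-1}\sum_k(\delta^X_{ij,k}-\widehat F_{ij})(\delta^Y_{ij,k}-G_{ij}),\qquad\sum_k(\delta^X_{ij,k}-\widehat F_{ij})^2=nv_{ij}.$$

The terms $k\in\{i,j\}$ contribute at most $(2v_{ij}/n)^{1/2}$. The others are independent and centered given $Y_i,Y_j$. Hoeffding's inequality gives $E\exp(cn\widehat\Delta_{ij}^2/v_{ij})\le2$ whenever $v_{ij}>0$.

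Apply Jensen's inequality with weights proportional to $v_{ij}$, and use $\bar v\le(\overline{v^2})^{1/2}=\mathrm{BCov}_n(X,X)$. We obtain $E\exp(cn\widehat u_r)\le2$, which is trivial if all $v_{ij}$ vanish. A union bound over the predictors proves (i).

**(ii)** Let each inactive predictor be independently $0$ or $N(0,I_{q_0})$, with probability $1/2$ each. Let $F_{12}$ be the probability of its ball with center $X_1$ through $X_2$, and put $v=F_{12}(1-F_{12})$.

As $q_0\to\infty$, the origin is closer to a Gaussian center than another Gaussian point is, with probability tending to one. So $F_{12}$ converges in law to the maximum of $1/2$ and a uniform variable. Thus $Ev\to5/24$ and $Ev^2\to23/480$, so $\theta=(Ev)^2/Ev^2\to125/138$. Fix $q_0$ such that $\theta>5/6$.

Give the response and the active predictor the norm (1). We show that, in probability over the norm and the data,

$$n\widehat u_1\to5/6,\qquad n\widehat u_2\to(5\theta/6)^{1/2}>5/6.\tag{6}$$

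Fix the norm and either predictor. With population ball probabilities $F_{ij}$ and $G_{ij}$, let

$$\psi_{ij,k}=(\delta^X_{ij,k}-F_{ij})(\delta^Y_{ij,k}-G_{ij})-\Delta_{ij}.$$

Then $\widehat\Delta_{ij}=\Delta_{ij}+n^{-1}\sum_{k\ne i,j}\psi_{ij,k}+R_{ij}$, with $ER_{ij}^2\le C/n^2$. So $\sqrt n\,\mathrm{BCov}_n$ differs from $Q^{1/2}$ by a term of mean square at most $C(n\,\mathrm{BCov}^2+1/n)$, where

$$Q=n^{-3}\sum_{i\ne j}\Big(\sum_{k\ne i,j}\psi_{ij,k}\Big)^2 .$$

This term is negligible, by (5) and $nm\to0$.

Expand the square in $Q$. The diagonal terms give $E\psi_{12,3}^2$, with mean square error $O(1/n)$. The off-diagonal terms have second moment at most $2\Psi+C/n$, where

$$\Psi=E(\psi_{12,5}\psi_{12,6}\psi_{34,5}\psi_{34,6})\ge0 .$$

Indeed, $\psi_{ij,k}\psi_{ij,l}\psi_{i'j',k'}\psi_{i'j',l'}$ has mean zero unless each of $k,l,k',l'$ occurs in both quadruples of indices. Apart from the pattern defining $\Psi$, this leaves at most five distinct indices.

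By introducing fresh observations, we can write each of $\Psi$, $E\psi_{12,3}^2$ and $(E\psi_{12,3}^2)^2$ as the expectation of a fixed polynomial in finitely many ball indicators. Average over the norm, apply Lemma 2, and use $\alpha^2/q\to0$. In the limit, the response distances are ordered like independent uniform variables $\Upsilon_{ij}$, independently of the predictor distances. The active distances are ordered like a second such array.

In this limit $\Delta_{ij}$ becomes zero, and the response factor in $\psi_{ij,k}$ becomes $1\{\Upsilon_{ik}\le\Upsilon_{ij}\}-\Upsilon_{ij}$. Integrating over $\Upsilon_{15}$ shows that the average of $\Psi$ tends to zero. The first two moments of $E\psi_{12,3}^2$ over the norm show that it tends in probability to $1/36$ for the active predictor, and to $Ev/6$ for the inactive one.

The empirical squared Ball variance of the inactive predictor is a bounded V-statistic and tends to $Ev^2$. Dividing by the denominators proves (6).

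Now choose a norm for which $\mathbb P(\widehat u_1\ge\widehat u_2)$ is at most its average. The expected fraction of inactive predictors with $\widehat u_r\le\widehat u_1$ tends to zero. Retaining the active predictor requires this fraction to be at least $1/2$, so Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3

Choose the active index uniformly. Give that predictor and the response the norm (1). Let the inactive predictors be independent $N(0,I_q)$ vectors, each with its own independent copy of (1).

Let $P$ be the joint law of the distance matrices of the active predictor and the response, averaged over the norm. If $P$ were replaced by the product of its marginals, the active index would be independent of the data. It would then be retained with probability at most $d/p$. So it suffices to show that $P$ is within $o(1)$ of that product in total variation.

Since $n\le(1+D)^{2/3}$ eventually, Lemma 2 lets us pass to the surrogate model. For a sample $\mathbf x\in\mathbb R^{nq}$, let $\theta_{ij}(\mathbf x)$ be $\alpha\log(|x_i-x_j|/\sqrt{2q})$ truncated to $[-1,1]$. Some truncation occurs with probability at most $Cn^2e^{-c/s}=o(1)$. After taking logarithms, we may therefore assume that the observations are

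$$O^X_{ij}=\theta_{ij}(\mathbf X)-\log\mathcal E_{ij},\qquad O^Y_{ij}=\theta_{ij}(\mathbf Y)-\log\mathcal E'_{ij},$$

with independent standard exponential variables.

Let $\Pi_{\mathbf x}$ be the law of $O^X$ given $\mathbf X=\mathbf x$. Two shifts of $-\log\mathcal E$ that differ by $u\in[-2,2]$ have divergence $e^{u}-1-u\le2u^2$. Each $\theta_{ij}$ is a $C\sqrt s$-Lipschitz function of $x_i-x_j$. Since $\sum_{i<j}|z_i-z_j|^2\le n\sum_i|z_i|^2$,

$$\mathrm{KL}(\Pi_{\mathbf x}\,\|\,\Pi_{\mathbf x'})\le Cns\,|\mathbf x-\mathbf x'|^2.\tag{7}$$

Write MI for mutual information. Comparison with the law in which every shift is zero gives $\mathrm{MI}(O^X;\mathbf X)\le2\sum_{i<j}E\theta_{ij}^2\le Cn^2s$.

We now turn (F5) into a contraction of information, a device used by Bobkov et al. (2001) and Polyanskiy and Wu (2016). Let $\nu$ be the law of $\mathbf Y$ given $O^X$, and couple it optimally with $\gamma$. Convexity of divergence, (7) and (F5) give $\mathrm{KL}(\nu\Pi\,\|\,\gamma\Pi)\le Cns\,\mathrm{KL}(\nu\,\|\,\gamma)$. Averaging over $O^X$,

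$$\mathrm{MI}(O^X;O^Y)\le Cns\,\mathrm{MI}(O^X;\mathbf Y)\le Cns\,\mathrm{MI}(O^X;\mathbf X)\le Cn^3s^2\to0 .$$

Pinsker's inequality finishes the proof. ∎

### A.5 Proof of Theorem 4

The fourth moments of the scores in Step 3 are not controlled well enough for Chebyshev's inequality. We use positive dependence instead. A pair $(W,W')$ is *positively quadrant dependent* if

$$\Omega(u,u')=\mathbb P(W>u,W'>u')-\mathbb P(W>u)\mathbb P(W'>u')\ge0\quad\text{for all }u,u' .$$

For Lipschitz $g,h$, Hoeffding's formula states that $\operatorname{Cov}\{g(W),h(W')\}=\iint g'(u)h'(u')\Omega(u,u')\,du\,du'$ (Lehmann, 1966). In particular, nondecreasing functions of such a pair are nonnegatively correlated.

**Lemma 3.** *Let $W,W'$ be centered and positively quadrant dependent, with $L^{5/2}$ norms at most $C_0$. Let subscripts 1 and 2 denote truncation to $[-b^{1/3},b^{1/3}]$ and $[-b^{1/6},b^{1/6}]$. With probability at least $0.99$, the mean of $b$ independent copies of $WW'$ is at least $\operatorname{Cov}(W_2,W_2')/2-C'b^{-1/2}$, where $C'$ depends only on $C_0$.*

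*Proof.* Constants in this proof may depend on $C_0$. Put

$$\Xi=W_1W_2'+W_2W_1'-W_2W_2',\qquad\Theta=\operatorname{Cov}(W_1,W_2')+\operatorname{Cov}(W_2,W_1')-\operatorname{Cov}(W_2,W_2').$$

By Hoeffding's formula, each of these three covariances lies in $[0,\Theta]$. We also have

$$WW'-\Xi=(W-W_2)(W'-W_2')+(W-W_1)W_2'+W_2(W'-W_1').$$

Each term has the form $g(W)h(W')$ with $g,h$ nondecreasing. The moment assumption gives $E|W-W_2|\le Cb^{-1/4}$ and $E|W-W_1|\le Cb^{-1/2}$, and likewise for $W'$. Hence $E|g|\,E|h|\le Cb^{-1/2}$ for each term. Positive dependence gives

$$E(gh)_-=E(g_+h_-+g_-h_+)\le E|g|\,E|h| .$$

Thus $E(WW'-\Xi)_-\le Cb^{-1/2}$. Taking expectations of the same decomposition under independence gives $|E\Xi-\Theta|\le Cb^{-1/2}$.

Hoeffding's formula also gives $\operatorname{Cov}(W_1^2,W_2'^2)\le4b^{1/2}\operatorname{Cov}(W_1,W_2')$, and the same holds with the subscripts exchanged. Since $|\Xi|\le|W_1W_2'|+|W_2W_1'|$, we get $E\Xi^2\le C(1+b^{1/2}\Theta)$.

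Apply Chebyshev's inequality to $\Xi$ and Markov's inequality to $(WW'-\Xi)_-$. With probability at least $0.99$, the sample mean is at least $\Theta-Cb^{-1/2}-C(\Theta b^{-1/2})^{1/2}\ge\Theta/2-C'b^{-1/2}$. ∎

We show that Algorithm 1 errs with probability at most $1/4$ when $b\ge Cs^{-2/3}$. The theorem then follows from Hoeffding's inequality over the batches and a union bound over the predictors.

**Inactive predictors.** Condition on Step 1. Exchanging the two predictor values in a row pair or a column pair preserves the law of the data and changes the sign of that row or column of $H$. So the $H_{ik}\in[-1,1]$ are orthogonal, and $ET_1,ET_2\le1$. The vector $(U_k)$ is exchangeable and independent of $(V_k)$. A sample correlation has second moment $1/(b-1)$ under random permutation, so $ET_3\le1$. Markov's inequality bounds the error by $3/12$.

**Active predictors.** Since $s\le1$, we may take $b$ larger than any absolute constant. Then Step 1 gives admissible $r_1,r_2$ with probability at least $0.99$, and we condition on them. Write the Hoeffding decomposition

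$$\varphi(\|x-x'\|)=f\big((x-x')/\sqrt2\big)=Ef+a(x)+a(x')+K^\circ(x,x'),\qquad a=M_{1/\sqrt2}(f-Ef).$$

By (F1), $EH_{ik}=S(\rho)-2S(\rho/2)\ge S(\rho)/2$. Let $h_i$ be the conditional mean of $H_{ik}$ given the $i$th row pair, and put $\zeta=Eh_i^2$. We choose large constants $C_1$ and then $C_2$, and distinguish three cases.

*Case 1: $\zeta\ge C_1/b$.* The average of the $h_i^2$ has mean $\zeta$ and variance at most $\zeta/b$. Each row mean of $H$ differs from $h_i$ by a term of mean square at most $1/b$. So with probability at least $0.9$, $T_2^{1/2}\ge(C_1/2)^{1/2}-20^{1/2}\ge12^{1/2}$.

*Case 2: $\zeta<C_1/b$ and $S(\rho)\ge C_2/b$.* Rows and columns play symmetric roles. Hence $b^{-1}\sum H_{ik}$ has mean at least $C_2/2$ and variance at most $2b\zeta+1\le2C_1+1$. So $T_1\ge12$ with probability at least $0.9$.

*Case 3: $\zeta<C_1/b$ and $S(\rho)<C_2/b$.* Lemma 1, (F3) and $\rho\ge3/4$ give

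$$\lambda\ge\frac{c\log b}{1-\rho},\qquad\|a\|_{5/2}^2\le S(3/4)\le\frac Cb.\tag{8}$$

We need two more estimates. Let $X'$ and $Y''$ be standard Gaussian vectors, independent of each other and of $(X,Y)$. Define

$$\zeta_0=E\big[E\{K^\circ(X',X)K^\circ(Y'',Y)\mid X',Y''\}^2\big],\qquad\omega=E\big[E\{K^\circ(X',X)a(Y)\mid X'\}^2\big].$$

For $k\ne l$, we have $16\zeta=E(A^X_{ik}A^X_{il}\cdot A^Y_{ik}A^Y_{il})$. By (F1), this cannot increase when the predictor and response are made uncorrelated in the two row observations. After that change, $2h_i$ is a sum of four orthogonal terms, each with mean square $\zeta_0$. Therefore $\zeta_0\le\zeta\le C/b$.

Next, $E\{a(Y)\mid X\}=M_{1/\sqrt2}\,g(X)$, where $g=M_\rho(f-Ef)$ has $\|g\|_2^2=S(\rho^2)$. Move the self-adjoint operator $M_{1/\sqrt2}$ onto the second argument of $K^\circ$. The resulting kernel has mean square at most $S(3/4)$. This holds because $K^\circ$ is a sum of some of the nonconstant Hermite terms of $f((x-x')/\sqrt2)$, and correlations $1$ and $1/2$ in the two arguments give correlation $3/4$ in their difference. The Cauchy–Schwarz inequality gives $\omega\le S(3/4)S(\rho^2)\le C/b^2$.

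Up to terms that do not depend on $k$, we have $U_k=a(X_k)+U_k^\circ$ and $V_k=a(Y_k)+V_k^\circ$. Here $U_k^\circ=b^{-1}\sum_{i\in\mathcal I}K^\circ(X_i,X_k)$, and $V_k^\circ$ is analogous. Since $K^\circ$ is bounded and centered in each argument,

$$E\Big\{\frac1b\sum_kU_k^\circ a(Y_k)\Big\}^2\le\frac\omega b+\frac{C\|a\|_2^2}{b^2}\le\frac C{b^3},\qquad E\Big\{\frac1b\sum_kU_k^\circ V_k^\circ\Big\}^2\le\frac{\zeta_0}{b^2}+\frac C{b^3}\le\frac C{b^3}.$$

The term with $a(X_k)V_k^\circ$ is bounded in the same way. The sample means of $a(X_k)+U_k^\circ$ and $a(Y_k)+V_k^\circ$ have mean square at most $C/b^2$. So with probability at least $0.95$, both sample variances are at most $C/b$, and the sample covariance is at least

$$b^{-1}\sum_ka(X_k)a(Y_k)-Cb^{-3/2}.\tag{9}$$

The function $f$ is even and log-concave, and by (F4) so is $a+Ef$. Its superlevel sets are symmetric and convex. By (F4) again, $W=\sqrt b\,a(X)$ and $W'=\sqrt b\,a(Y)$ are positively quadrant dependent. By (8), Lemma 3 applies to them.

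It remains to bound $\operatorname{Cov}(W_2,W_2')$ from below. By Lemma 1,

$$E\langle X,\nabla a(X)\rangle=\tfrac12E\langle G,\nabla f(G)\rangle\le-\lambda/8 .$$

Also $|\langle x,\nabla a(x)\rangle|\le\|x\|/(r_2-r_1)$, and this function has $L^2$ norm at most $10\lambda$. Since $\mathbb P(|W|\ge b^{1/6})\le Cb^{-1/3}$, the Cauchy–Schwarz inequality gives $|E\langle X,\nabla W_2\rangle|\ge\sqrt b\,\lambda/16$ for large $b$. By (F1), (F2) and (8),

$$\operatorname{Cov}(W_2,W_2')\ge cb\lambda^2/q\ge cb\log^2b/D .$$

Combine this with Lemma 3 and (9). With probability at least $0.9$, both sample variances are at most $C/b$, and the sample covariance is at least $c\log^2b/D-Cb^{-3/2}$.

If $b\ge C_3s^{-2/3}$ with $C_3$ large, then $\log b\ge cL$, and so $b^{3/2}\log^2b/D\ge cC_3^{3/2}$. Thus $T_3\ge12$ once $C_3$ is large enough.

In all three cases, the predictor is flagged with probability at least $0.99\times0.9>3/4$. ∎

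### A.6 Proof of Corollary 1

For $\rho\ge3/4$ we have $m\asymp s^2$, so the upper bounds follow from Theorems 2(i) and 4. If the lower bound on $n_*$ failed for every $c$, there would be a sequence with $n_*s^{2/3}\to0$. This forces $D\to\infty$ and contradicts Theorem 3. Similarly, $n_Bs^2\to0$ forces $D\to\infty$ and $n_B\ge n_*\to\infty$, which contradicts Theorem 2(ii). ∎
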